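# One invariant parabola creates the edge of stability: a short proof for good regularity functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xu, Zhao and Tao proved that large learning rate gradient descent exhibits the edge of stability on a family of nonconvex objectives with good regularity. The iterates visit a flat region and then converge to a minimizer whose sharpness is within $\tilde{\mathcal O}(h)$ of $2/h$, where $h$ is the learning rate. We give a short, self-contained proof of this theorem. Earlier analyses of the limiting sharpness follow the oscillating iterates through several phases. We instead check that one step of gradient descent maps the inside of a fixed parabola into itself. The proof also gives more than the original statement: the gap is $\mathcal O(h)$ with no logarithm, the bound in the flat region is sharper, and convergence holds for every $h\le1/4$ from every initial point off a single line.

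## 1 Introduction

Gradient descent (GD) with a large learning rate $h$ often drives the sharpness of the objective up to about $2/h$ and keeps it there. This is the *edge of stability* (EoS) of Cohen et al. (2021). Wang et al. (2023) established the phenomenon for a family of objectives $F(xy)$ in which $F$ grows at most linearly. Their main theorem allows nonconvex $F$, initial points that are not close to a minimizer, and learning rates up to $4/(x_0^2+y_0^2)$. It also implies their balancing theorem.

The original proof follows $x^2+y^2$, which is not monotone, two steps at a time through four stages. It uses nine lemmas and estimates of how long the stages last. This leads to our question:

> *How much of the trajectory must be understood in order to locate its limit?*

Very little is needed. Each conclusion of the theorem has one short reason.

- **About convergence.** The imbalance $|x^2-y^2|$ never increases. If it has a positive limit, then $F'(xy)\to0$. If it tends to zero, then GD eventually contracts $xy-1$.
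- **About the limiting sharpness.** For suitable constants $K$ and $B$, one step of GD preserves the inequality
$$(xy-1)^2\le K\big(h|x^2-y^2|-2+Bh^2\big).$$
The left side is nonnegative, so $x^2+y^2\ge 2/h-Bh$ at all times.
- **About the flat region.** While $|xy-1|$ grows geometrically, the imbalance hardly moves. When that growth stops, a pointwise inequality for $F''$ shows that the Hessian is small.

★ **Main contributions.** We prove the whole theorem from one-step estimates, with constants that are uniform over the family. The principal new step is the invariant parabola, which replaces the analysis of the oscillating phase.

Section 2 reviews related works and fixes notation, and Section 3 introduces the functions. Sections 4–6 state the results on EoS, balancing and convergence. Section 7 compares techniques. All proofs are in the appendix.

## 2 Background

### 2.1 Related works on large learning rate phenomena

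★ *Balancing.* Wang et al. (2022) proved that large learning rates balance the two factors in matrix factorization. The exact formula for the decay of $x^2-y^2$ under GD appears in Ahn et al. (2023). Kreisler et al. (2023) found a related monotone quantity for deeper scalar networks. Gan (2026) proves local convergence from the alternative that either $x^2-y^2$ or $F'(xy)$ tends to zero. Our convergence proof uses the same alternative. Gan excludes the first case for small $h$, whereas we show that it also leads to convergence, which makes the result global.

★ *Edge of stability.* Ahn et al. (2023) obtain an $\mathcal O(h)$ gap for a class of convex, even, Lipschitz losses minimized at $xy=0$. They control the oscillation at the moment it crosses the stability threshold. Zhu et al. (2023) show for $(x^2y^2-1)^2$ that the two-step iterates locally follow a parabola, and Song and Yun (2023) show that GD tracks a bifurcation diagram. The parabolic shape of our region is suggested by these descriptions. Forward-invariant sets were proposed as an explanation of unstable convergence by Ahn, Zhang and Sra (2022).

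The closest later work is Gan (2026). A three-phase analysis there gives the limiting sharpness up to $\mathcal O(h^{5/3})$ for a broad class of losses that includes ours. It requires $x_0y_0$ to be near the minimizer of $F$ and $h(x_0^2+y_0^2)$ to be slightly above $2$, so it does not contain the theorem considered here.

### 2.2 Notations

We write $(x_k,y_k)$ for the GD iterates and $(x_\infty,y_\infty)$ for their limit. The sharpness $S_k$ is the largest absolute value of an eigenvalue of $\nabla^2f(x_k,y_k)$. Constants in $\mathcal O(\cdot)$ depend only on the parameters $M$ and $C_*$ of Theorem 2. Statements of Wang et al. (2023) refer to the arXiv version.

## 3 The good regularity functions

For $0<a\le1$, the objective of Wang et al. (2023) is
$$f(x,y)=F(xy)=\frac{\big(\log(e^{xy-1}+1)+\log(e^{1-xy}+1)\big)^a}{a\,2^{a-2}\log^{a-1}2}.$$
Its global minimizers form the hyperbola $xy=1$, on which the sharpness is $x^2+y^2$. As in that paper, put
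$$\ell(\delta)=F'(1+\delta),\qquad q(\delta)=\frac{\ell(\delta)}{\delta},\quad q(0)=1,\qquad c_1=\frac1{12}+\frac{1-a}{8\log2}.$$

**Proposition 1.** *For all $0<a\le 1$ and $\delta\in\mathbb R$:*

*(a) $|\ell(\delta)|\le2$ and $0<q(\delta)\le1$;*

*(b) $-0.24\le\ell'(\delta)\le q(\delta)^3$;*

*(c) $q(\delta)^{-2}\ge1+2c_1\delta^2\ge1+\delta^2/6$.*

## 4 Edge of stability

The theorem has two parts. The trajectory passes through a point that is flatter than its limit, so sharpening must follow. The limit itself has sharpness just below $2/h$.

**Theorem 2 (EoS).** *Fix $M>0$ and $C_*\in(2,4]$. There are constants $c,h_0>0$, depending only on $M$ and $C_*$, with the following property. Let $0<a\le1$ and*
$$x_0^2+y_0^2\ge16,\qquad 1<x_0y_0\le1+M,\qquad h=\frac{C}{x_0^2+y_0^2},\quad C_*\le C\le4.$$
*Then GD converges to a global minimizer, and the following hold.*

- ***Part I (flat region).** For some $N\ge0$,*
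$$S_N\le\frac2C\,S_\infty+ch\le\frac{6-C}{4}\,S_\infty+ch .$$
*The terms $ch$ can be omitted when $h\le h_0$.*
- ***Part II (limiting sharpness).** We have*
$$\frac2h-ch\le S_\infty=x_\infty^2+y_\infty^2\le\frac2h .$$
*The lower bound holds for every initial point. For each $a$ and $C$, the upper bound holds outside a Lebesgue null set of initial points.*

**Remark 3 (the original statement).** Wang et al. (2023) assume, up to corrections that vanish as $x_0^2+y_0^2\to\infty$, that
$$x_0^2+y_0^2\ge4c_1^{-4/3},\qquad 1<x_0y_0\le q^{-1}\big(q(1)/2\big),\qquad 2/q(1)\le C\le4 .$$
Here $4c_1^{-4/3}>23$, and formula (4) below gives $0.78<q(1)<0.93$. Thus $2/q(1)>2.15$. Since $q(\delta)\le2/\delta$ for $\delta>0$, we also have $q^{-1}(q(1)/2)<5.2$.

Theorem 2 with $M=6$ and $C_*=2.1$ therefore covers their whole range, with absolute constants. Their conclusions are the bound with factor $(6-C)/4$ in Part I and the two bounds in Part II, with errors $\tilde{\mathcal O}(h)$ in place of $ch$.

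As in their proof, our null set depends on the learning rate. Appendix B.4 shows that it is empty in their range if the unspecified constant in their lower bound on $C$ is taken large.

## 5 Balancing

The upper bound on the limiting sharpness gives the balancing theorem of Wang et al. (2023).

**Theorem 4 (Balancing).** *Under the assumptions of Theorem 2, and outside the same null set,*
$$(x_\infty-y_\infty)^2\le\frac2C(x_0-y_0)^2+2(x_0y_0-1).$$

## 6 Convergence

Convergence requires no relation between the learning rate and the initial point.

**Theorem 5 (Convergence).** *Let $0<a\le1$, $0<h\le1/4$ and $x_0+y_0\ne0$. Then GD converges to a global minimizer, and*
$$|x_ky_k-1|\le\max\big\{|x_0y_0-1|,\ 20h|x_0^2-y_0^2|\big\}\qquad\text{for all }k.$$
*Moreover, $S_\infty\le2/h$ unless $x_ky_k=1$ for some finite $k$. The initial points for which this happens form a null set, both for fixed $h$ and for $h=C/(x_0^2+y_0^2)$ with fixed $C$.*

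The line $x+y=0$ must be excluded, because it is invariant and contains no minimizer.

## 7 Discussions

★ **Comparison of techniques.** The analyses in Section 2.1 locate the limit by following the oscillation until it dies out. A lower bound on $S_\infty$ needs only an upper bound on the amplitude of the oscillation, and that bound may be loose by any constant factor. This freedom lets us choose a parabola so wide that it contains the initial point and its invariance can be checked in one step.

We therefore need no two-step map, no exclusion of periodic orbits and no count of iterations. The proof of Theorem 2 does not even use that the iterates alternate around $xy=1$. In Part I we keep the idea of Wang et al. (2023) of stopping when the initial growth ends, and the inequality $\ell'\le q^3$ replaces their trace and determinant computations.

★ **Limitations.** We have not optimized the constants. As in the original theorem, the estimates involving $ch$ are informative only for small $h$. The order $h$ of the gap is optimal by the local expansion of Gan (2026), but our argument does not give its coefficient. The results of Wang et al. (2023) on bad regularity functions have separate proofs and are not treated here.

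## References

K. Ahn, S. Bubeck, S. Chewi, Y. T. Lee, F. Suarez, and Y. Zhang. Learning threshold neurons via the "edge of stability". *NeurIPS*, 2023. arXiv:2212.07469.

K. Ahn, J. Zhang, and S. Sra. Understanding the unstable convergence of gradient descent. *ICML*, 2022.

J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.

E. Gan. Product-stability: provable convergence for gradient descent on the edge of stability. arXiv:2604.02653, 2026.

I. Kreisler, M. S. Nacson, D. Soudry, and Y. Carmon. Gradient descent monotonically decreases the sharpness of gradient flow solutions in scalar networks and beyond. *ICML*, 2023.

B. Mityagin. The zero set of a real analytic function. *Mathematical Notes*, 107, 2020.

M. Song and C. Yun. Trajectory alignment: understanding the edge of stability phenomenon via bifurcation theory. *NeurIPS*, 2023.

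Y. Wang, M. Chen, T. Zhao, and M. Tao. Large learning rate tames homogeneity: convergence and balancing effect. *ICLR*, 2022.

Y. Wang, Z. Xu, T. Zhao, and M. Tao. Good regularity creates large learning rate implicit biases: edge of stability, balancing, and catapult. arXiv:2310.17087, 2023. Journal version: *JMLR*, 26(273):1–68, 2025.

X. Zhu, Z. Wang, X. Wang, M. Zhou, and R. Ge. Understanding edge-of-stability training dynamics with a minimalist example. *ICLR*, 2023.

## Appendix A. Preparation for proofs

At a point $(x,y)$, set
$$z=xy,\qquad \delta=z-1,\qquad s=x^2+y^2,\qquad d=h|x^2-y^2|,\qquad A=hs-h^2\ell z,$$
where $\ell=\ell(\delta)$ and $q=q(\delta)$. A subscript $k$ denotes the value at the $k$th iterate, and a subscript $+$ the value after one more step.

GD is the map $x_+=x-h\ell y$, $y_+=y-h\ell x$. All our theorems have $h\le1/4$, so $h|\ell|\le1/2$. Direct computation gives
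$$x_+\pm y_+=(1\mp h\ell)(x\pm y),\tag{1}$$
$$d_+=(1-h^2\ell^2)\,d,\qquad \delta_+=(1-Aq)\,\delta,\qquad hs=\sqrt{d^2+4h^2z^2}.\tag{2}$$
The Hessian is
$$\nabla^2f=\ell'(\delta)\begin{pmatrix}y^2&xy\\xy&x^2\end{pmatrix}+\ell\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\text{so}\qquad S_k\le|\ell'(\delta_k)|\,s_k+2.\tag{3}$$
At a minimizer, $\ell=0$ and $\ell'=1$, so the sharpness is $s$.

## Appendix B. Proofs of the results

### B.1 Proof of convergence

**Proof of Theorem 5.** By (2), $d_k$ is nonincreasing, with a limit $d_\infty\ge0$. Since $|z|\le s/2$, we have $\frac34hs\le A\le\frac54hs$. Also $hs\le d+2h|z|$ and $q|z|\le q+|\ell|\le3$. Hence
$$0\le Aq\le\tfrac54(dq+6h)\le\tfrac54dq+\tfrac{15}8 .\tag{$*$}$$
It follows that $|\delta_+|\le\max\{|\delta|,\ \frac78|\delta|+\frac52d_0\}$. By induction, $|\delta_k|\le\max\{|\delta_0|,20d_0\}$. In particular, $\inf_kq_k>0$.

By (1), $|x+y|$ does not decrease when $z\le1$. When $z>1$, it exceeds $2$ and is at most halved. So $|x_k+y_k|\ge\min\{|x_0+y_0|,1\}$ for all $k$. As $A\ge\frac38h(x+y)^2$, we get $\inf_kA_kq_k>0$.

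There are now two cases.

- If $d_\infty>0$, then $h^2\ell_k^2d_k=d_k-d_{k+1}\to0$ gives $\ell_k\to0$. Hence $\delta_k=\ell_k/q_k\to0$.
- If $d_\infty=0$, then $(*)$ shows that $A_kq_k$ eventually stays in a compact subset of $(0,2)$. Hence $\delta_k\to0$ by (2).

In both cases $s_k$ converges by (2), and so do $(x_k\pm y_k)^2=s_k\pm2z_k$. By (1), the signs of $x_k\pm y_k$ never change. Thus $(x_k,y_k)$ converges to a point with $xy=1$.

If no $\delta_k$ vanishes, then $\delta_{k+1}/\delta_k\to1-hS_\infty$. Since $\delta_k\to0$, this forces $hS_\infty\le2$.

Finally, for either choice of $h$, each $\delta_k$ is a real analytic function of $(x_0,y_0)\in\mathbb R^2\setminus\{0\}$. It is not identically zero, because $\delta_k\le-1$ on the invariant line $x+y=0$. A real analytic function on a connected open set either vanishes identically or has a null zero set (Mityagin, 2020). Taking the union over $k$ finishes the proof. ∎

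### B.2 Proofs of EoS

Under the assumptions of Theorem 2, we have $h\le1/4$ and $x_0+y_0\neq0$. Theorem 5 gives convergence and the upper bound on $S_\infty$. The inequality $2/C\le(6-C)/4$ is equivalent to $(C-2)(4-C)\ge0$.

It suffices to prove the other claims for $h\le h_0$, with $h_0$ as small as we like. Indeed, $S_\infty\ge0$ and $S_0\le4/h+2$ by (3), so for $h>h_0$ they hold with $N=0$ and $c$ large enough.

We have $d_k\le d_0\le4$, and Theorem 5 gives $|\delta_k|\le\max\{M,80\}$. By the last identity in (2), there is a constant $E=E(M)$ such that
$$|hs_k-d_k|\le Eh^2\quad\text{and}\quad|A_k-d_k|\le Eh^2\qquad\text{whenever }d_k\ge1.\tag{$**$}$$
For small $h$ we have $d_0\ge C-2hz_0\ge1$, and hence $d_0\ge C-Eh^2$.

**Proof of Theorem 2, Part II: limiting sharpness.** Put
$$K=\max\Big\{400,\frac{M^2}{C_*-2}\Big\},\qquad B=E+4K,\qquad\varepsilon=4Kh^2,\qquad g=d-2+Bh^2,$$
and take $h$ so small that $Bh^2\le1/2$. We claim that
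$$\boxed{\ \delta_k^2\le Kg_k\quad\text{for all }k.\ }$$
This holds for $k=0$, because $g_0\ge C_*-2$.

Suppose it holds at some iterate, and drop the index. Then $0\le g\le5/2$ and $d\ge3/2$, so $(**)$ gives
$$1\le A\le2+g-\varepsilon .$$
Using $d\le4$, $q\le1$ and $\delta^2\le Kg$, we also get
$$g_+=g-h^2dq^2\delta^2\ge(1-\varepsilon q)\,g\ge g/2 .$$

*Case 1: $(2+g)q\le2$.* Then $\varepsilon q\le Aq\le2-\varepsilon q$, that is, $|1-Aq|\le1-\varepsilon q$. Therefore
$$\delta_+^2\le(1-\varepsilon q)^2Kg\le Kg_+ .$$

*Case 2: $(2+g)q>2$.* By Proposition 1(c),
$$1+\delta^2/6\le q^{-2}<(1+g/2)^2\le1+2g .$$
So $\delta^2\le12g$, and the iterate lies deep inside the parabola. Since $|1-Aq|\le4$,
$$\delta_+^2\le192\,g\le Kg/2\le Kg_+ .$$

This proves the claim. In particular $g_k\ge0$ for all $k$, and so $hS_\infty\ge d_\infty\ge2-Bh^2$. ∎

**Proof of Theorem 2, Part I: flat region.** By Part II, $d_k\geq 3/2$, so $(**)$ holds for every $k$. Fix $\lambda>2$ with $\lambda^3<4C_*$, and let $N$ be the first index with $A_Nq_N\le\lambda$.

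For $k<N$ we have $|\delta_{k+1}|\ge(\lambda-1)|\delta_k|$. Since $\delta_0\ne0$ and $\delta_k$ is bounded, $N$ is finite. Moreover,
$$0\le d_0-d_N\le4h^2\sum_{k<N}\delta_k^2\le4h^2\delta_N^2\sum_{j\ge1}(\lambda-1)^{-2j}=\mathcal O(h^2).$$
By $(**)$, both $hs_N$ and $A_N$ equal $C+\mathcal O(h^2)$. Hence $q_N\le\lambda/C+\mathcal O(h^2)$. Now (3) and Proposition 1(b) give
$$hS_N\le\max\Big\{\frac{\lambda^3}{C^2},\ 0.24\,C\Big\}+\mathcal O(h)\le\frac{4\theta}{C}+\mathcal O(h),\qquad\theta=\max\Big\{\frac{\lambda^3}{4C_*},\ 0.96\Big\}<1 .$$
On the other hand, Part II gives $\frac2C\,hS_\infty\ge\frac4C-Bh^2$. Thus $S_N\le\frac2CS_\infty$ for small $h$. ∎

### B.3 Proof of balancing

**Proof of Theorem 4.** We have
$$(x_\infty-y_\infty)^2=S_\infty-2\le\frac2h-2=\frac2C(x_0-y_0)^2+\frac4Cx_0y_0-2 .$$
The result follows because $4/C\le2$ and $x_0y_0>0$. ∎

### B.4 Supplementary lemmas

**Proof of Proposition 1.** Since $\ell$ is odd and smooth, we may assume $\delta>0$. Put
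$$t=\frac\delta2,\qquad\beta=1-a,\qquad L=\log(2\cosh t),\qquad G=\frac L{\log2}\ge1,\qquad w=\frac1{\cosh^{2}t}=4e^{-2L}.$$
Then $F(1+\delta)=\frac{4\log2}{a}G^a$, and so
$$\ell=2G^{-\beta}\tanh t,\qquad q=G^{-\beta}\,\frac{\tanh t}t,\qquad\ell'=G^{-\beta}w\Big(1-\frac{\beta\sinh^2t}L\Big).\tag{4}$$
This gives (a).

*Upper bound in (b).* Let $m=\log\cosh t=(G-1)\log2$. Then
$$\sinh^2t=e^{2m}-1\ge2m+\frac{m^2}{\log2}=(G^2-1)\log2\ge2L\log G,$$
where the last step is $\sinh(\log G)\ge\log G$. So the bracket in (4) is at most $1-2\beta\log G\le G^{-2\beta}$, and $\ell'\le G^{-3\beta}w$.

It remains to use Lazarević's classical inequality $w\le(\tanh t/t)^3$. It is equivalent to $\sinh t\,\cosh^{-1/3}t\ge t$. This holds because the left side has derivative $\frac23\cosh^{2/3}t+\frac13\cosh^{-4/3}t$, which is at least $1$ by the AM–GM inequality.

*Lower bound in (b).* Using $2u\le e^{2u-1}$, then $(L-\frac32)^2\ge0$, and then $e^{5/2}/8<1+\log2$, we get
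$$1-\frac{L^2}3\le\frac12e^{1-2L^2/3}\le\frac12e^{5/2-2L}\le w(1+L).$$
Since $w\sinh^2t=1-w$ and $\beta\le1$, it follows that
$$-\ell'\le\beta G^{-\beta}\,\frac{1-w(1+L)}L\le\beta G^{-\beta}\min\Big\{\frac L3,\frac1L\Big\}.$$
If $G\le e$, then $\beta G^{-\beta}$ increases in $\beta\in[0,1]$, so $-\ell'\le L/(3G)=(\log2)/3<0.24$. If $G\ge e$, then $\beta G^{-\beta}\le1/e$, so $-\ell'\le1/(e^2\log2)<0.24$.

*Part (c).* By (b), the function $\ell^{-2}-\delta^{-2}$ has derivative $2\ell^{-3}(q^3-\ell')\ge0$. By (4), $q=1-c_1\delta^2+o(\delta^2)$, so this function tends to $2c_1$ as $\delta\downarrow0$. Hence $\ell^{-2}-\delta^{-2}\ge2c_1$, and multiplying by $\delta^2$ gives (c). ∎

Theorems 2, 4 and 5 are now fully proved. The final lemma is needed only for the last sentence of Remark 3. It recovers the alternation of signs found by Wang et al. (2023).

**Lemma 6 (no exceptional points).** *In Theorem 2, suppose also that $C\ge1/q(\delta_0)+h$ and $h\le h_0$, with $h_0$ small enough. Then $A_kq_k>1$ for all $k$. Consequently no $\delta_k$ vanishes, and $S_\infty\le2/h$.*

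**Proof.** Put $v=2c_1\delta^2=(\frac23+\frac\beta{\log2})t^2$. From $G^\beta\le1+\beta m/\log2$, $m\le t\tanh t$ and $t\coth t\le1+t^2/3$, we obtain
$$\frac1q\le1+\Big(\frac13+\frac\beta{\log2}\Big)t^2\le1+\frac{11}{13}\,v .$$
For small $h$ we have $A_0>C-h\ge1/q_0$.

Suppose that $A_kq_k=1+\rho$ with $\rho>0$. Then $v_{k+1}=\rho^2v_k$. Proposition 1(c) and Hölder's inequality give
$$A_k^2\ge(1+\rho)^2(1+v_k)\ge\big(1+v_{k+1}^{1/3}\big)^3 .$$
Hence $1/q_{k+1}\le\phi(A_k)$, where $\phi(A)=1+\frac{11}{13}(A^{2/3}-1)^3$.

The function $\phi$ is convex on $[1,\infty)$, with $\phi(1)=1$ and $\phi(4)<3.98$. So $A-\phi(A)$ has a positive lower bound on a neighborhood of $[2,4]$. By $(**)$ and Part II, $A_k$ is within $\mathcal O(h^2)$ of $[2,4]$, and $A_{k+1}=A_k+\mathcal O(h^2)$. Thus $A_{k+1}>\phi(A_k)\ge1/q_{k+1}$ for small $h$. ∎

The range of Wang et al. (2023) has $q(\delta_0)\ge q(1)/2$ and $2/q(1)+c'/s_0\le C\le4$, with $c'$ unspecified. If $c'\ge\max\{4,8/h_0\}$, these conditions imply $C\ge1/q(\delta_0)+h$ and $h\le4/s_0\le8/c'\le h_0$. Lemma 6 then applies to every initial point and every learning rate in that range.
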